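# Reichenbach's Axiom for Quantified Formulae and the Limitation of Variety

Claude

*Autonomous unpublished manuscript*

## Abstract

We extend the uniform version of Reichenbach's Axiom to all first order formulae of a finite relational language without equality, frequencies being computed in the observed structure. The extended axiom is consistent with Exchangeability and Regularity, with error at most $(2+\log n)/n$. However, an exchangeable probability function which satisfies it at a polynomial rate, even just for sentences, must be certain in advance that every individual belongs to a kind of positive frequency whose members are completely interchangeable. With no assumption on the rate, it must be certain that relations are determined by latent attributes of the individuals taken singly.

---

Reichenbach's Axiom [2, p120] requires the probability that the next individual has a property to approach the observed frequency of that property. For unary languages its meaning is settled by a theorem of Gaifman [7], proved in the note [14]. Under Exchangeability (Ex) and Regularity (Reg) it holds exactly when the de Finetti prior has full support. It then holds uniformly in the evidence (see also [5]), and [14] ends by passing from atoms to quantifier free properties. Our concern is with what the axiom demands once relations and quantifiers are allowed.

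Let $L$ have finitely many relation symbols, of any arities, constants $a_1,a_2,\dots$, and no equality. As in [15], we regard a probability function $w$ as the distribution of a random structure $M$ with universe $\{a_1,a_2,\dots\}$. Put $A_n=\{a_1,\dots,a_n\}$ and let $M_n$ be the restriction of $M$ to $A_n$. A state description $\Theta(a_1,\dots,a_n)$ is identified with the finite structure it describes. For a formula $\theta(x)$, which may mention constants, and for $n$ large enough, let
$$
e_\theta(n)=\max_{\Theta}\left|\,w\big(\theta(a_{n+1})\mid\Theta\big)-\frac{|\{i\le n : \Theta\models\theta(a_i)\}|}{n}\right|,
$$
where $\Theta$ ranges over the state descriptions for $a_1,\dots,a_n$ with $w(\Theta)>0$.

**The Full Reichenbach Axiom, FRA**

*For every formula $\theta(x)$ of $L$, $\ \lim_{n\to\infty}e_\theta(n)=0$.*

For example, the probability that the next person has a friend who has no enemies should be close to the proportion of whom this is true within the community observed so far. For atoms of a unary language FRA is the uniform axiom of [14, Corollary 2].

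When $\theta$ is a sentence the frequency is $0$ or $1$. It is the truth value of what Hempel [9] called the development of $\theta$ for the observed individuals, and we name this special case accordingly.

**Hempel's Axiom, HA**

*For every sentence $\varphi$ of $L$, $\ \lim_{n\to\infty}e_\varphi(n)=0$.*

We say that HA holds *at a polynomial rate* if for each sentence $\varphi$ there is $c>0$, which may depend on $\varphi$, such that $e_\varphi(n)=O(n^{-c})$.

Our first result is that these demands can be met.

**Theorem 1** *There is a probability function on $L$ satisfying Ex and Reg for which $e_\theta(n)\le(2+\log n)/n$ for every formula $\theta(x)$ with constants in $A_n$.*

The main result gives the price. Call a set $K$ of individuals a *kind* if every permutation of the universe which moves only members of $K$ preserves all the relations of $M$. Say that $K$ has *positive frequency* if $|K\cap A_n|/n$ has a positive limit.

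**Theorem 2** *Let $w$ satisfy Ex, and HA at a polynomial rate. Then with probability $1$ every individual belongs to a kind of positive frequency.*

For a unary language this conclusion is automatic. With relations it is a severe restriction. A graph, for instance, must consist of countably many cliques and independent sets, any two of which are joined completely or not at all. Keynes [12, Chapter XXII] postulated a limitation on the variety in nature in order to justify induction. Theorem 2 runs in the other direction, deriving a countable version of such a postulate from the requirement to follow the evidence.

Without a rate we obtain a weaker conclusion.

**Theorem 3** *Let $w$ satisfy Ex and HA. Then there are measurable functions $f_\alpha$, one for each atomic formula $\alpha(x_1,\dots,x_r)$, such that $w$ is the distribution of the structure given, for distinct $i_1,\dots,i_r$, by*
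$$
\alpha(a_{i_1},\dots,a_{i_r})\iff f_\alpha(\xi_0,\xi_{i_1},\dots,\xi_{i_r})=1,
$$
*where $\xi_0,\xi_1,\dots$ are independent and uniform on $[0,1]$.*

Thus chance may enter into what each individual is like, but no further chance enters into how individuals are related. In the terminology of graph limits, $w$ is a mixture of random-free distributions.

The closest earlier work on quantified sentences is Hintikka's [10], whose unary systems become certain that exactly the observed atoms are instantiated. The function in Theorem 1 is a relational descendant of these, built from the heterogeneous probability functions studied in [13, 15]. We know of no earlier results of the type of Theorems 2 and 3.

It is easy to see that HA forces probability $0$ on sentences with no finite model, but this does not explain those theorems. Consider the function $c_\infty$ which decides each atomic sentence by a fair coin. By the zero-one law [6, 8] it is certain of the observed truth value of a given sentence on all but an exponentially small proportion of state descriptions. One might expect to repair the exceptions by mixing in other hypotheses. Corollary 6 below shows that, if $L$ is not unary, Ex makes this impossible.

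We shall use three elementary facts.

- Let $x\sim y$ be the formula saying that exchanging $x$ for $y$ in one argument place of a relation symbol never changes a truth value. Individuals related by $\sim$ can be substituted for one another in any formula.
- If $f$ maps a set onto the universe of a structure $B$, the *inflation* of $B$ along $f$ is defined by $R(\vec v)\iff B\models R(f\vec v)$. Since $L$ has no equality, this equivalence extends to all formulae.
- Under Ex, the error $e_\varphi(n)$ is unchanged by permuting the constants in $A_n$. So HA, with or without a rate, holds uniformly over all instances of a fixed formula with parameters from $A_n$.

## Consistency

**Proof of Theorem 1** Choose $N\ge1$ with a probability $\pi_N>0$ to be specified. Choose a structure $B$ on $\{1,\dots,N\}$ uniformly at random. Independently choose a probability vector $(p_1,\dots,p_N)$ from the distribution $\mu_N$ with density proportional to $\prod_i(p_i+\delta)^{-1}$, where $\delta=e^{-6N}$. Give the individuals independent labels with distribution $\vec p$, and let $M$ be the inflation of $B$ along the labelling. The resulting $w$ satisfies Ex and Reg.

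We first bound the probability, given $\Theta(a_1,\dots,a_n)$, that some label has not yet appeared. The density of $\mu_N$ lies between positive constants $c_N$ and $C_N$. Choose the $\pi_N$ recursively, and then normalize them, so that
$$
\pi_N\,N!\,C_N\le2^{-N}\pi_jc_j\qquad\text{for all }j<N.
$$
Consider a partition of $A_n$, compatible with $\Theta$, into blocks of sizes $n_1,\dots,n_j$. Given $N\ge j$, the probability that $\Theta$ holds and the labels induce this partition is
$$
\beta_j\,\frac{N!}{(N-j)!}\int\prod_{i\le j}p_i^{n_i}\,d\mu_N, \tag{1}
$$
where $1/\beta_j$ is the number of structures on $j$ points. With Lebesgue measure in place of $\mu_N$ the integral would be $\prod_i n_i!/(n+N-1)!$. Hence the contribution of each $N>j$ is at most $2^{-N}/n$ times that of $N=j$. So, given $\Theta$, some label is unseen with probability at most $1/n$.

Now condition on $N$, $B$ and the labels of $a_1,\dots,a_n$, and suppose that every label has appeared, label $i$ appearing $n_i$ times. Both $M$ and $M_n$ are inflations of $B$. So in both of them $\theta$ holds of just the individuals whose labels lie in a certain set $Q$. It remains to bound $\sum_{i\in Q}(\mathbb E p_i-n_i/n)$, where $\vec p$ has density $\rho\propto\prod_i p_i^{n_i}/(p_i+\delta)$. We may assume $N\ge2$.

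Put $u_i=\delta/(p_i+\delta)$ and $U=\sum_iu_i$. For $i\ne k$ the integral of $(\partial_i-\partial_k)(p_ip_k\rho)$ over the simplex vanishes. This gives $\mathbb E[p_k(n_i+u_i)]=\mathbb E[p_i(n_k+u_k)]$. Summing over all $k$ and over $i\in Q$,
$$
\sum_{i\in Q}(n\,\mathbb Ep_i-n_i)=\mathbb E\sum_{i\in Q}u_i-\mathbb E\Big[U\sum_{i\in Q}p_i\Big].
$$
Both terms on the right lie in $[0,\mathbb EU]$, so it suffices to show that $\mathbb EU\le\max(1,\log n)$.

If $N\le\log n$ this is clear. Otherwise $n<e^N$. Note that $\rho$ is the Dirichlet$(n_1,\dots,n_N)$ density reweighted by $\prod_i(1-u_i)$, a factor between $1-U$ and $1$. Under this Dirichlet distribution, with expectation $\mathbb E_0$, each $p_i$ has density at most $n$. Hence
$$
\mathbb E_0U\le Nn\,\delta\log(1+1/\delta)\le Ne^N\sqrt\delta<\tfrac12,
$$
and $\mathbb EU\le\mathbb E_0U/(1-\mathbb E_0U)\le1$. ∎

## Isolated individuals

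Theorems 2 and 3 both rest on the following inequality. It says that under HA it is very unlikely that many individuals should each be the only observed instance of some formula. Its Cauchy–Schwarz step is of the sort used by Chao [3] to bound the number of unseen species.

Let $\Gamma$ be a structure on $A_n$, let $\psi_1(v),\dots,\psi_{2k}(v)$ be formulae with parameters in $A_n$, and write $x_i=a_{n+i}$. An extension $G$ of $\Gamma$ to $A_{n+2k}$ is *isolating* if the following holds in every substructure of $G$ containing $A_n$: for each $i$, the formula $\psi_i$ defines $\{x_i\}$ if $x_i$ is present, and $\emptyset$ if it is not.

**Lemma 4** *Let $w$ satisfy Ex and let $\varepsilon\le1/4$. Suppose that $e_\varphi(n+2k)\le\varepsilon$ for each of the sentences $\exists v\,\psi_i(v)$ and $\chi_i(x_i)$, where*
$$
\chi_i(x):=\psi_i(x)\wedge\forall v\,(\psi_i(v)\to v\sim x).
$$
*Then*
$$
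w(M_{n+2k}\text{ is an isolating extension of }\Gamma)\le\frac{(4\varepsilon)^k}{(2k)!}\,w(\Gamma).
$$

**Proof** Let $h$ be a map from $\{1,\dots,2k\}$ to itself and let $G$ be isolating. Form $G^h$ by pulling back the relations of $G$ along the map which fixes $A_n$ and sends $x_i$ to $x_{h(i)}$. Let $E_h$ be the event that $M_{n+2k}=G^h$ for some isolating $G$.

The structure $G^h$ is an inflation of a substructure of $G$, so in it $\psi_j$ defines $\{x_i:h(i)=j\}$. Hence the events $E_h$ are disjoint. By Ex, $w(E_h)$ is unchanged by permuting the arguments of $h$.

Suppose that $h^{-1}(1)=\{1\}$ and $h^{-1}(2)=\{2\}$. For $i=1,2$ let $h_i$ send both $1$ and $2$ to $i$ and otherwise agree with $h$. We claim that
$$
w(E_h)\le2\varepsilon\sqrt{w(E_{h_1})\,w(E_{h_2})}. \tag{2}
$$

Put $I=A_{n+2k}\setminus\{x_1,x_2\}$. For $a\notin I$ and $i=1,2$ let $F_i(a)$ be the event that

- $M\models\chi_i(a)$, and
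- the restriction of $M$ to $I\cup\{a\}$, with $a$ renamed $x_i$, is a restriction of $G^h$ for some isolating $G$.

The pairs of indicators of $F_1(a),F_2(a)$ form an exchangeable sequence in $a$. Let $f_1,f_2$ be their limiting frequencies. Every $G^h$ satisfies $\chi_1(x_1)$ and $\chi_2(x_2)$. So by the hypothesis and de Finetti's Theorem,
$$
(1-2\varepsilon)\,w(E_h)\le w\big(F_1(x_1)\cap F_2(x_2)\big)=\mathbb E[f_1f_2]\le\sqrt{\mathbb E[f_1^2;f_2>0]\ \mathbb E[f_2^2;f_1>0]}.
$$
Now $\mathbb E[f_1^2;f_2>0]$ is the probability of $F_1(x_1)\cap F_1(x_2)\cap\{f_2>0\}$. On this event $x_1\sim x_2$, so $E_{h_1}$ holds, and moreover $M\models\exists v\,\psi_2(v)$. That sentence is false in every $G^{h_1}$, so the probability is at most $\varepsilon\,w(E_{h_1})$. The other factor is treated in the same way, and (2) follows.

Starting from the identity map, apply (2) in turn to the pairs $\{1,2\},\{3,4\},\dots$, each time passing to the more probable of the two events. We reach a two-to-one map $h$ with $w(E_{\rm id})\le(2\varepsilon)^kw(E_h)$. Permuting the arguments of $h$ gives $(2k)!/2^k$ disjoint, equally probable events, each implying $\Gamma$. So $w(E_h)\le2^kw(\Gamma)/(2k)!$, as required. ∎

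## Tests

To apply Lemma 4 we need to divide the individuals, definably, into those being compared and those used to compare them. Given quantifier free formulae $\Sigma(\vec c)$ and $\theta(v,\vec c)$, call the tuples satisfying $\Sigma$ *tests*. A test $\vec c$ *separates* $b$ from $b'$ if $\theta(b,\vec c)$ and $\theta(b',\vec c)$ have different truth values.

**Lemma 5** *Let $w$ satisfy Ex and HA. With probability $1$, for every individual $x$ which belongs to no kind of positive frequency there are quantifier free $\Sigma,\theta$, with parameters other than $x$, such that*

*(i) $x$ occurs in no test;*

*(ii) for all $b\ne x$ and all $s$, some test having no entry $\sim s$ separates $x$ from $b$.*

**Proof** Almost surely $M$ has the following two properties.

(A) Every nonempty family of sets which is uniformly definable in $L$, with parameters, has members that are maximal and minimal under inclusion.

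(B) If a formula, with equality allowed, is satisfied by an individual other than its parameters, then it defines a set of positive frequency.

For (A), martingale convergence and HA show that each sentence true in $M$ is true in $M_n$ for large $n$, and the sentences expressing (A) hold in all finite structures. Property (B) is de Finetti's Theorem applied to countably many exchangeable sequences; compare the triviality of definable closure in [1].

Fix such an $M$, and fix $x$. Call a relation *free* if it is definable, with equality allowed, from parameters other than $x$. Call a relation *tame on* a free set $S$ of tuples if it agrees with some free relation on the tuples in $S$ which avoid $x$. Otherwise call it *wild on* $S$. If $S$ is not mentioned it is the set of all tuples. A relation tame on each of finitely many free sets is tame on their union.

Suppose that for every atomic $\alpha(v,\vec y)$ the relation $\alpha(x,\cdot)$ is tame, agreeing with the free relation $X_\alpha$. Let $K$ be the set of $b$ such that each $\alpha(b,\cdot)$ agrees with $X_\alpha$ on the tuples avoiding $b$. Then $K$ is free and contains $x$, so it has positive frequency by (B). If $b,b'\in K$, replacing $b$ by $b'$ throughout an atomic sentence not mentioning $b'$ preserves its truth value. Since $K$ is infinite, any permutation of $K$ can be carried out on a given atomic sentence by such replacements. So $K$ is a kind, contrary to assumption.

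Hence there is a quantifier free $\theta(v,y_1,\dots,y_r)$, with parameters other than $x$, for which $X=\theta(x,\cdot)$ is wild. Take $r$ least. Then $r\ge1$, and for each $z\neq x$ the relation $X$ is tame on the tuples containing $z$. Also no $b\ne x$ has $b\sim x$, so "$v\ne x$" is expressible in $L$.

A *majority relation* is one of the form
$$
U=\{\vec y:\theta(u_j,\vec y)\text{ holds for most }j\le2r+1\},\qquad u_1,\dots,u_{2r+1}\ne x.
$$
These have the following property.

(C) If $X$ is tame on $S$, then some majority relation agrees with $X$ on the tuples in $S$ avoiding $x$.

Indeed, let $X^\circ$ be the free relation concerned. By (B) there are infinitely many $u$ such that $\theta(u,\cdot)$ agrees with $X^\circ$ on the tuples in $S$ avoiding $u$. Take $2r+1$ of them other than $x$, and note that a tuple contains at most $r$ of these.

Call $\sigma$ a *guard* if $x\notin\sigma$ and $\sigma$ is the set of all entries of the tuples satisfying some quantifier free formula of $L$ with parameters other than $x$. The empty set is a guard. The union of two nonempty guards is a guard, by conjoining their formulae in disjoint variables.

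*Claim. $X$ is wild on $\sigma^r$ for some guard $\sigma$.*

We restrict one coordinate at a time. Suppose that $X$ is wild on
$$
S=\{\vec y:y_i\in\sigma\text{ for all }i\in I\},
$$
where $\sigma$ is a guard and $I\subsetneq\{1,\dots,r\}$. Initially $I=\emptyset$. For a set $Z$ let $S[Z]$ consist of the tuples in $S$ with $y_i\in Z$ for some $i\notin I$. If $X$ is wild on $S[Z]$ for some guard $Z$, we can enlarge $I$, using the guard $\sigma\cup Z$. So assume, for a contradiction, that $X$ is tame on $S[Z]$ for every guard $Z$.

Note that $S$ is the projection of a quantifier free relation $S^*$ whose extra entries all lie in $\sigma$. For if $\sigma$ arises from $\Sigma_0$, then $y\in\sigma$ is witnessed by a tuple $\vec c$ which satisfies $\Sigma_0$ and still does so when a suitable entry is replaced by $y$.

For majority relations $U,U'$ let $D(U',U)$ be the set of entries $y_i$, $i\notin I$, of those tuples in $S$ on which $U'$ and $U$ differ. Define $D(X,U)$ in the same way, but using only tuples avoiding $x$. By (B), each $z\ne x$ in $D(U',U)$ is also witnessed by a tuple avoiding $x$. Consequently, if $U'$ agrees with $X$ on the tuples in $S[Z]$ avoiding $x$, then
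$$
D(X,U')\cap Z=\emptyset,\qquad \big(D(U',U)\cap Z\big)\setminus\{x\}=D(X,U)\cap Z. \tag{3}
$$

By (A) choose $U$ with $R=D(X,U)$ minimal. Since $X$ is wild on $S$ there is some $z\in R$. We show that $R$ is wild. Otherwise $R=R^\circ\setminus\{x\}$ with $R^\circ$ free. On the tuples in $S[M\setminus R^\circ]$ avoiding $x$, the relation $X$ agrees with $U$. So $X$ is tame on $S[(M\setminus R^\circ)\cup\{z\}]$. Then (C) and (3) give $U'$ with $D(X,U')\subseteq R\setminus\{z\}$, contradicting minimality.

For any majority relation $U'$, let $Z(U')$ be whichever of $D(U',U)$ and its complement omits $x$. Say that $U'$ is of the *first type* if $x\notin D(U',U)$, and of the *second type* otherwise. In either case $Z(U')$ is contained in a guard.

- For the first type, take the entries of those tuples of $S^*$ on which $U'$ and $U$ differ. They include $D(U',U)$ and lie in $\sigma\cup D(U',U)$.
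- For the second type, $D(U',U)$ is existentially definable. Fix witnesses for $x$, replacing any witness equal to $x$ by the free variable. We obtain a quantifier free subset of $D(U',U)$ containing $x$, and its complement is a guard.

So $X$ is tame on $S[Z(U')]$. By (C) and (3) it follows that $Z(U')\cap R$ and $Z(U')\setminus R$ are free.

By (A) choose $U_1$ of the first type with $Z(U_1)\cap R$ maximal, and $U_2$ of the second type with $Z(U_2)\setminus R$ maximal. If a type does not occur, omit it from what follows. Since $R$ is wild, there are $z_1\in R\setminus Z(U_1)$ and $z_2\notin R\cup Z(U_2)\cup\{x\}$. Put
$$
Z=Z(U_1)\cup Z(U_2)\cup\{z_1,z_2\}.
$$
Then $X$ is tame on $S[Z]$, so by (C) and (3) there is $U'$ with $D(U',U)\cap Z=R\cap Z$. If $U'$ is of the first type, then $Z(U')\cap R$ contains both $Z(U_1)\cap R$ and $z_1$. If it is of the second type, then $Z(U')\setminus R$ contains both $Z(U_2)\setminus R$ and $z_2$. Either contradicts maximality, and the Claim is proved.

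Form $S^*$ as above for $S=\sigma^r$, and add dummy variables to $\theta$. We obtain quantifier free $\Sigma(\vec c)$ and $\theta(v,\vec c)$, with parameters other than $x$, such that (i) holds and $\theta(x,\cdot)$ is wild on the set of tests. Among all such pairs take one with $\vec c$ as short as possible.

Fixing an entry of $\vec c$ to be some $s\ne x$ gives a shorter pair. So $\theta(x,\cdot)$ is tame on the tests having an entry $\sim s$. For $s=x$ there are no such tests. If (ii) failed for some $b$ and $s$, then $\theta(x,\cdot)$ would agree with $\theta(b,\cdot)$ on all the remaining tests, and so would be tame on the set of tests. Hence (ii) holds. ∎

## Kinds

**Proof of Theorem 2** Suppose the conclusion fails. By Lemma 5, countability and Ex, there are fixed $\Sigma(c_1,\dots,c_\ell)$ and $\theta(v,\vec c)$, with parameters in some $A_m$, $m\ge1$, such that (i) and (ii) hold for $x=a_{m+1}$ with positive probability. Call this event $\mathcal E$.

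A *subject* is an individual which occurs in no test in $M$. A set $A$ *separates* two individuals if some test with entries in $A$ does so.

We shall show that, for infinitely many $N$, the structure $M_N$ is not too unlikely to contain an isolating configuration of size $N^{1-o(1)}$. This will contradict Lemma 4.

*Step 1. A short initial segment separates $x$ from the other subjects.*

Let $\varphi$ say that there are $b$ and $s$ such that some test separates $x$ from $b$ and every such test has an entry $\sim s$. On $\mathcal E$ this is false in $M$. Take $0<c\le1$ with $e_\varphi(n)=O(n^{-c})$.

Let $B_t$ be the event that $\mathcal E$ holds and $A_t$ fails to separate $x$ from some other $b\in A_t$. On $B_t$ there is a first $j>t$ such that $A_j$ separates $x$ from $b$. Then $M_j\models\varphi$, with $s=a_j$. Conditioning on the first $j>t$ for which $M_j\models\varphi$, and on $M_j$, we get
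$$
w(B_t)\le\sup_{j>t}e_\varphi(j)=O(t^{-c}).
$$

For $i>t$ consider the event that $\mathcal E\setminus B_t$ holds and $a_i$ is a subject not separated from $x$ by $A_t$. Its probability does not depend on $i$. For $i=t+1$ it implies that $a_{t+1}$ is the only other member of $A_{t+1}$ which $A_{t+1}$ fails to separate from $x$. So by Ex its probability is at most $w(B_{t+1})/(t-m)$.

From now on put $\gamma=c/4$ and $t=t(N)=\lceil N^{1-\gamma}\rceil$. The probability that $\mathcal E$ holds and $A_t$ fails to separate $x$ from some other subject in $A_{2N}$ is $O(Nt^{-1-c})=O(N^{-c/2})$. Apply the Borel–Cantelli Lemma along the powers of $2$. Almost surely on $\mathcal E$,
$$
\text{for all large }N,\ A_{t(N)}\text{ separates }x\text{ from every other subject in }A_N. \tag{4}
$$

*Step 2. There are many close pairs.*

Given $N$, call a pair $e$ of subjects in $A_N$ *close* if for some $\tau=\tau(e)$ with $m<\tau\le t$,

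- $A_\tau$ separates the two members of $e$ but $A_{\tau-1}$ does not, and
- $A_{\tau-1}$ separates them from every other subject in $A_N$.

Distinct close pairs are disjoint, being two-element classes in a nested sequence of partitions.

Work on $\mathcal E$ and let $j$ be large. By (B) there are infinitely many subjects which $A_j$ does not separate from $x$. Let $a_N$ be the first of them other than $x$. By (4), $N>j$ and $A_{t(N)}$ separates $x$ from $a_N$. So $\{x,a_N\}$ is close for this $N$. Thus with positive probability $\{x,a_N\}$ is close for infinitely many $N$.

The probabilities of these events therefore have divergent sum. So for infinitely many $N$ the probability that $\{x,a_N\}$ is close is at least $1/(N\log^2N)$. Fix a large such $N$.

Subjects occur in no tests. Hence we may move $x$ and $a_N$ to any two positions in $(2t,N]$, keeping the order of the other individuals, and the pair remains close. By Ex, the expected number of close pairs in $A_N\setminus A_{2t}$ is at least $N/(3\log^2N)$. From now on we consider only pairs in $A_N\setminus A_{2t}$.

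*Step 3. Many close pairs are only just separated at the same moment.*

Put $\lambda=\log^2N$. Define checkpoints by $j_0=m$ and
$$
j_{i+1}=\min\big(t,\ j_i+1+\lfloor j_i/2\lambda\rfloor\big).
$$
There are $O(\log^3N)$ of them. The first checkpoint $\tau^*\ge\tau$ satisfies $\tau^*-\tau\le(\tau-1)/2\lambda$. Call a close pair *persistent* if $A_{\tau^*}\setminus\{a_\tau\}$ does not separate it.

By Ex we may first draw $M$ and then reorder $a_{m+1},\dots,a_{2t}$ uniformly at random. We argue conditionally on the structure drawn. For a pair $e$ and a set $A$ with $A_m\subseteq A\subseteq A_{2t}$ which does not separate $e$, let
$$
C(A)=\{z\in A_{2t}:A\cup\{z\}\text{ separates }e\}.
$$
Call such an $A$ *bad* for $e$ if $|C(A)|>\lambda t/|A|$. This requires $|A|>\lambda/2$.

Let $A$ be uniformly random of size $j>\lambda/2$. Divide $A\setminus A_m$ at random into $\ell$ parts $P_1,\dots,P_\ell$, each of size at least $j/2\ell$. A test containing $z\notin A$ misses one of the parts, so $C(A)\subseteq\bigcup_iC(A\setminus P_i)$. If $A$ is bad, then for some $i$ the set $C(A\setminus P_i)$ has at least $\lambda t/\ell j$ members and yet is missed by $P_i$. Hence $A$ is bad with probability at most $\ell\exp(-\lambda/4\ell^2)$. It follows that, except with probability $o(1/N)$, none of the sets $A_j\setminus\{a_i\}$ with $m<i\le j\le t$ is bad for any pair.

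Now reveal the ordering one place at a time. The first $\tau$ places determine whether $e$ is close with $\tau(e)=\tau$. Suppose that $\tau\le j<t$ and that $A_j\setminus\{a_\tau\}$ neither separates $e$ nor is bad for it. Then the chance that adding $a_{j+1}$ makes it separate $e$ is at most
$$
\frac{\lambda t}{(j-1)(2t-j)}\le\frac{\lambda}{\tau-1}.
$$
These chances add up to at most $1/2$ by time $\tau^*$. So the expected number of persistent pairs is at least $N/(7\log^2N)$.

There are never more than $N$ close pairs. Hence for some checkpoint $j$, with probability at least $1/N$, there are at least $N/\log^6N$ disjoint pairs $e$ of subjects in $A_N\setminus A_{2t}$ with the following property:

(∗) $A_j$ separates $e$. For some $s_e\in A_j$, the set $A_j\setminus\{s_e\}$ does not separate $e$, but separates its members from all other subjects in $A_N$.

*Step 4. Extracting an isolating configuration.*

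Fix a structure with this many pairs satisfying (∗), and let $V$ be their union. In this step "test" means a test within $A_j$. Any two members of $V$ are separated by a test. Let $Y$ consist of $A_m$ together with all entries of tests, so that $|Y|\le t$.

Discard the pairs, at most $m$ of them, having a member which is not separated from some element of $A_m$. For any $V'\subseteq V$, the set $V'$ is now defined in the substructure on $Y\cup V'$ by the formula

$\mathrm{Sub}(v)$: $v$ occurs in no test and is separated from each of $a_1,\dots,a_m$.

In this substructure write $s\approx s'$ if exchanging $s$ for $s'$ in one place of a tuple never affects whether it is a test, nor, when it is a test, the truth value of $\theta(v,\cdot)$ for any $v\in V'$. This is an equivalence relation defined by a fixed formula of $L$.

The restriction of $\approx$ to $Y$ depends on $V'$, so we stabilize it. Start with $V'=V$. As long as two inequivalent members of $Y$ can be made equivalent by discarding at most $N^{\gamma/2}$ pairs, discard those pairs. This happens at most $t$ times, so the number $p$ of pairs remaining is at least $N/(2\log^6N)$. Let $V$ and $\approx$ now refer to these pairs. If $s\not\approx s'$ in $Y$, then either they are inequivalent for every $V'$, or more than $N^{\gamma/2}$ pairs each witness their inequivalence.

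For an $\approx$-class $Z\subseteq Y$, divide $V$ into *$Z$-blocks*, two points being in the same block if no test avoiding $Z$ separates them. For each remaining pair $e$, the class of $s_e$ is $\{s_e\}$. Otherwise we could replace $s_e$ throughout a separating test, contrary to (∗). So by (∗), *$e$ is itself a block*.

Let $k_Z(v)$ be the size of the $Z$-block of $v$. We claim that
$$
\sum_{v\in V}\sum_Z\log k_Z(v)\le\ell\,|V|\log N. \tag{5}
$$
To see this take $v$ uniform in $V$. Let $T$ be the vector of truth values of $\theta(v,\vec c)$ over all tests, and let $T_Z$ be its restriction to the tests avoiding $Z$. Shearer's inequality [4] says that if each coordinate of a random vector occurs in at least $d$ of a list of subvectors, then their entropies sum to at least $d$ times its entropy. Each coordinate of $T$ is missing from at most $\ell$ of the $T_Z$. So
$$
\sum_Z\big(H(T)-H(T_Z)\big)\le\ell H(T)=\ell\log|V|.
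$$
Since $H(T)-H(T_Z)$ is the average of $\log k_Z(v)$, this gives (5).

Put $h_0=\lceil(\log N)^{2/3}\rceil$. By (5) there is an integer $h\in[h_0,2h_0)$ such that at most $\ell|V|\log N/h_0^2=o(|V|)$ points lie in a block whose size is in $(\lambda^{2h},\lambda^{2h+2}]$. Call blocks below this range *small* and blocks above it *large*. Again by (5), only $o(|V|)$ points lie in more than $(\log N)^{3/2}$ blocks that are not singletons. Call a pair *ordinary* if neither member is exceptional in either of these ways. In each pair designate one member as its *base*.

Let $q=\lambda^{-2h-1}=N^{-o(1)}$. Independently mark each pair *fixed* with probability $q$, mark it *active* with probability $q$, and otherwise leave it unmarked. By Chernoff bounds, the following hold except with probability smaller than any power of $1/N$.

(a) Every large block contains at least three points of fixed pairs. (The expected number of fixed pairs meeting it is at least $\lambda/2$.)

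(b) The fixed pairs alone induce the same relation $\approx$ on $Y$ as $V$ does.

(c) There are at most $2qp$ fixed pairs.

Call a pair *good* if it is ordinary and active, and no other marked pair meets a small block containing its base. An ordinary pair is good with probability at least
$$
q\big(1-2q\lambda^{2h}(\log N)^{3/2}\big)=q(1-o(1)).
$$
So some marking satisfies (a)–(c) and has at least $2k$ good pairs, where $k=\lfloor qp/4\rfloor=N^{1-o(1)}$. List $2k$ of them as $\{b_i,x_i\}$, with $b_i$ the base. Let $G$ be the substructure consisting of $Y$, the fixed pairs and these $2k$ pairs.

Write $u\equiv_sb$ for "no test without an entry $\approx s$ separates $u$ from $b$". Let $\psi(v,b)$ say that

- $\mathrm{Sub}(v)$ holds and $v$ is separated from $b$, and
- for some $s$ we have $v\equiv_sb$, and no $u$ with $\mathrm{Sub}(u)$ and $u\equiv_sb$ is separated from both $v$ and $b$.

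This formula depends only on $\Sigma$, $\theta$ and $m$.

Delete any collection of the $x_i$ from $G$. By (b), $\psi(v,b_i)$ then says that some block meets what is left of $V$ in exactly the two points $v$ and $b_i$. Every block containing $b_i$ is large or small. A large one retains at least three points, by (a). A small one retains only points of $\{b_i,x_i\}$, and $\{b_i,x_i\}$ is itself a block. Hence $\psi(v,b_i)$ defines $\{x_i\}$ if $x_i$ is present and $\emptyset$ otherwise. That is, $G$ is isolating.

*Step 5. Counting.*

Besides $A_m$ and the points $b_i,x_i$, the structure $G$ has $g\le20k$ further points, by (c) and because $t=o(k)$. There are at most $N^2$ possible values of $(g,k)$. Fix a value for which $M_N$ contains such a $G$ with probability at least $N^{-3}$.

Let $F$ be the event that $M_{m+g+4k}$ is isolating for the formulae $\psi(v,b_i)$, where its last $4k$ individuals are taken as $b_1,\dots,b_{2k},x_1,\dots,x_{2k}$. A structure $G$ as above can be listed in this form in at least $g!\,(2k)!$ ways. So by Ex,
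$$
w(F)\ge N^{-3}\,\frac{g!\,(2k)!}{N^{g+4k}}.
$$
On the other hand, summing Lemma 4 over $\Gamma$ gives $w(F)\le(4\varepsilon)^k/(2k)!$. Here $\varepsilon=O(k^{-c'})$, for a constant $c'>0$ depending only on $w$ and $\psi$. Therefore
$$
(4\varepsilon)^k\ \ge\ N^{-3}\,\frac{(20k)!}{N^{20k}}\left(\frac{(2k)!}{N^{2k}}\right)^2=N^{-o(k)},
$$
since $k=N^{1-o(1)}$ and $20k\le N$. So $\varepsilon\ge N^{-o(1)}$, whereas $\varepsilon\le N^{-c'+o(1)}$. For large $N$ this is a contradiction. ∎

## Chance

The polynomial rate was used in Step 1 and to absorb the losses of $N^{o(1)}$ per individual. When some relation involves chance we can construct a definable linear order instead. The loss is then only a constant per individual, and no rate is needed.

We use the Aldous–Hoover–Kallenberg Theorem [11, Chapter 7]. It says that a structure satisfying Ex can be generated from independent uniform variables $\xi_J$, indexed by the finite sets $J$ of positive integers. For distinct $i_1,\dots,i_r$, the truth value of an atomic sentence $\alpha(a_{i_1},\dots,a_{i_r})$ is a fixed measurable function $f_\alpha$ of the $\xi_J$ with $J\subseteq\{i_1,\dots,i_r\}$, listed according to the order of the arguments.

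**Proof of Theorem 3** We show that in *every* such representation of $w$, each $f_\alpha$ is almost everywhere a function of the $\xi_J$ with $|J|\le1$.

Suppose not. Then some $\alpha$ has two arguments, which we may take to be the first two, such that $f_\alpha$ is not almost everywhere a function of the variables whose index does not contain both. Put $\theta(x,y)=\alpha(x,y,a_1,\dots,a_{r-2})$. For distinct $i,j>r-2$, call $(a_i,a_j)$ *$\eta$-noisy* if the probability of $\theta(a_i,a_j)$, given all $\xi_J$ with $\{i,j\}\not\subseteq J$, lies in $[\eta,1-\eta]$. Call the pair *noisy* if this holds for some $\eta>0$. A given pair is noisy with positive probability.

We first find three definable sorts of individual. Choose $h$ with $2^h\ge m+3$, where $m=r-2+h$, and let $d_1,\dots,d_h$ be $a_{r-1},\dots,a_m$. The *colour* of $v$ is the list of truth values of the $\theta(v,d_i)$.

Take three further individuals $x,y,z$. By Jensen's inequality, with positive probability all pairs in $\{x,z\}\times\{y,d_1,\dots,d_h\}$ are noisy. In that case, with positive probability, the colours of $x$ and $z$ differ from each other and from those of $y,a_1,\dots,a_m$. So there are mutually exclusive quantifier free formulae $X,Y,Z$, with parameters in $A_m$, such that $X(v)$ decides each $\theta(v,a_i)$ for $i\le m$, and such that with positive probability

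- no member of $A_m$ satisfies $X$ or $Z$,
- $X(x)$, $Y(y)$ and $Z(z)$ hold, and
- $(x,y)$ and $(z,y)$ are noisy.

Put $\zeta=(\xi_J)_{J\subseteq\{1,\dots,m\}}$, and for $i>m$ put $U_i=(\xi_{J\cup\{i\}})_{J\subseteq\{1,\dots,m\}}$. The conditions just listed depend only on $\zeta$ and the $U_i$. Given these variables, instances $\theta(a_i,a_j)$ with $i,j>m$ belonging to different unordered pairs are independent.

Call $y$ *suitable* if $Y(y)$ holds and, given $\zeta$ and $U_y$, a fresh individual $v$ has probability at least $\eta$ of satisfying $X$ with $(v,y)$ $\eta$-noisy, and likewise with $Z$ in place of $X$. For small enough $\eta>0$ there is a set of values of $\zeta$, of probability at least $\eta$, for which no member of $A_m$ satisfies $X$ or $Z$ and an individual is suitable with probability at least $\eta$. Condition on such a $\zeta$.

Let $k$ be large and $t=\lceil\sqrt k\,\rceil$. Call the individuals following $A_m$
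$$
y_1,\dots,y_t,\quad z_1,\dots,z_t,\quad v_1,\dots,v_{4k+1}.
$$
By Jensen's inequality, applied twice, with probability at least $\eta^{t+t^2}$ all $y_j$ are suitable, all $z_i$ satisfy $Z$, and all $(z_i,y_j)$ are $\eta$-noisy. With further probability at least $\eta^{t^2}$ we then have
$$
\theta(z_i,y_j)\iff j\le i. \tag{6}
$$
Given suitable $y_j$, each $v_i$ independently has probability at least $\eta/2$ of satisfying $X$ and being $\eta$-noisy with at least $\eta t/2$ of the $y_j$. Two such individuals have the same pattern $(\theta(v,y_j))_{j\le t}$ with probability at most $(1-\eta)^{\eta t/2}=o(k^{-2})$.

So there is a constant $\kappa>0$ such that for large $k$, with unconditional probability at least $\kappa^k$, no member of $A_m$ satisfies $X$ or $Z$, all the listed individuals are of the intended sorts, (6) holds, and the patterns of the $v_i$ are distinct.

On this event, work in the finite structure on $A_m$ and the listed individuals. The formula $\exists z\,(Z(z)\wedge\theta(z,y)\wedge\neg\theta(z,y'))$ defines the order of the $y_j$ by their indices. Hence a fixed formula defines the lexicographic order $<$ of the $v_i$ by their patterns. Members of $A_m$ satisfying $Y$ do no harm, since all the $v_i$ agree on them. These definitions are unaffected by deleting some of the $v_i$.

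Now require that $v_1,\dots,v_{2k+1}$ occupy the odd ranks under $<$, in any order, and that the last $2k$ of the $v_i$ occupy the even ranks in increasing order. By Ex this has conditional probability
$$
\frac{(2k+1)!}{(4k+1)!}\ge\frac{2^{-4k-1}}{(2k)!}.
$$
Let $\Gamma$ be the structure without the last $2k$ individuals. It determines the increasing list $b_1<\dots<b_{2k+1}$ of its members satisfying $X$. The whole structure is an isolating extension of $\Gamma$ for the formulae
$$
\psi_i(v):=X(v)\wedge b_i<v<b_{i+1}.
$$
Summing Lemma 4 over $\Gamma$ gives $\kappa^k2^{-4k-1}\le(4\varepsilon)^k$. By HA we may take $\varepsilon\to0$ as $k\to\infty$, which is a contradiction. ∎

Since the proof applies to every representation of $w$, it also rules out chance in any component of a mixture. In particular:

**Corollary 6** *Let $L$ contain a relation symbol of arity at least $2$, let $w'$ satisfy Ex, and let $0<\delta\le1$. Then $\delta c_\infty+(1-\delta)w'$ does not satisfy HA.*

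**Proof** Represent the mixture by using the usual representation of $c_\infty$ when $\xi_\emptyset<\delta$ and a representation of $w'$ otherwise. Some $f_\alpha$ then depends essentially on a variable $\xi_J$ with $|J|\ge2$. ∎

## Concluding remarks

The conclusion of Theorem 2 cannot be strengthened to say that finitely many kinds cover the universe. Let $R$ be a binary symbol of $L$. Define $w'$ by giving the individuals independent labels, label $i$ having probability $2^{-i}$, interpreting $R$ as sameness of label, and leaving the other relations empty. Let $w$ be the function of Theorem 1. Then $(w+w')/2$ satisfies HA at rate $O(1/n)$, as we now check.

Given a sentence $\varphi$, let $j$ be its quantifier rank plus the number of its constants, and suppose that $w'(\Theta)>0$. If $\Theta$ has more than $j$ classes, it agrees on $\varphi$ with $w'$-almost every extension of itself. Otherwise let its class sizes be $n_1,n_2,\dots$. The $w'$-probability of seeing at most $j$ classes is at most $(j+1)(1-2^{-j-1})^n$. By Ex, $w'(\Theta)$ is at most this quantity times $j!\prod_in_i!/n!$. By (1), $w(\Theta)$ is at least a positive constant times $\prod_in_i!/(n+j)!$. So the posterior weight of $w'$ is exponentially small, as required.

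We have assumed a polynomial rate in Theorem 2, and we do not know whether its conclusion follows from Ex and HA alone. Theorems 2 and 3 also use the uniformity in the evidence which is built into HA. For atoms of a unary language this uniformity comes free, by [14, Corollary 2]. We leave open how much survives for relational languages if convergence is required only in each structure separately.
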